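# Non-Ancestral Relations and the Logic of d-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning about causal directed acyclic graphs (DAGs) relies on rules that derive d-separations and ancestral relations from other such statements. The variables in these rules stand for nodes, or for node sets of any size, in an unknown graph. In this work we determine which rules are valid. Using non-ancestral relations and layerings, we show that validity is decidable. In Pearl's language of independence axioms it is PSPACE-complete, already for Horn rules whose premises condition on at most two variables. We also prove that no finite set of axioms, Horn or disjunctive, yields all valid rules or characterizes the independence models of DAGs with hidden variables. This settles a question left open by S. Li (2008).

## 1 Introduction

A DAG encodes conditional independences through d-separation, and much of causal inference consists of deriving some d-separations from others. The graphoid axioms, composition and weak transitivity are familiar rules of this kind (Pearl, 1988). Every DAG has a faithful distribution (Meek, 1995), so the valid independence rules are exactly the laws that one may use when assuming faithfulness.

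Two basic questions are whether the valid rules can be recognized by an algorithm, and whether finitely many of them suffice. For arbitrary discrete distributions, the implication problem is undecidable (Kühne and Yashfe, 2022; C. T. Li, 2023) and has no finite Horn axiomatization (Studený, 1992). Šimeček (2006) and Sullivant (2009) proved non-finiteness results for Gaussian distributions. Such results need not pass to a subclass. Indeed, separation in undirected graphs is characterized by five axioms (Pearl and Paz, 1985).

Less is known for DAGs. Complete calculi exist for special premises, such as marginal or saturated statements (Geiger and Pearl, 1993). If every variable is a single node, a constraint solver can search the finitely many relevant graphs (Hyttinen et al., 2014). With set variables there is no evident bound on the size of a counterexample, and we know of no earlier decision procedure.

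On the second question, Pearl conjectured that DAG models have no finite axiomatization. S. Li (2008) derived this from the fact that they are not closed under marginalization; see also Studený (2005, Remark 3.5). That argument does not exclude a finite basis for the valid rules. Nor does it apply to DAGs with hidden variables, whose models are closed under marginalization. Li ends with the latter problem, noting that a result of Geiger (Pearl, 1988, Exercise 3.7) suggests a negative answer for Horn axioms. Sadeghi (2017) studies conditions that quantify over orderings of the nodes, which lie outside this language.

In this work we answer both questions. Chen, Drton and Shojaie (2021) obtain definite non-ancestral (DNA) relations by comparing a separation with a connection, without learning the skeleton. They then turn these relations into ordering constraints, and into a layering that lets them treat one layer at a time. Our results relate to their work in three ways:

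- A criterion on walks, which resembles their comparison, is complete for Horn rules on sets (Theorem 1).
- Non-ancestral information defines a layering with few layers. This gives a decision procedure for all rules, including those that mention ancestors (Theorems 2–4).
- Ordering constraints obtained from their comparison can be contradictory in a way that no rule with few variables detects. This excludes finite axiomatizations (Theorem 6).

All proofs are in the Appendix.

## 2 Graphical preliminaries

All graphs are finite. For a node set $S$ in a DAG $G=(V,E)$, we write $\mathrm{an}(S)$ and $\mathrm{de}(S)$ for its ancestors and descendants. Both contain $S$. We identify a node with the corresponding singleton. A *layering* is an ordered partition of $V$ in which no edge points to an earlier layer.

A *walk* may repeat nodes and traverses each edge forwards or backwards. An inner occurrence of a node is a *collider* if both neighboring edges point into it. The walk is *open given* $C$ if its colliders are in $C$ and its other inner occurrences are not.

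For disjoint $A,B,C$, we write $A\perp B\mid C$ for d-separation, and omit $C$ when it is empty. We use three standard equivalent definitions.

1. Every path from $A$ to $B$ has a non-collider in $C$ or a collider outside $\mathrm{an}(C)$ (Pearl, 1988).
2. No walk from $A$ to $B$ is open given $C$ (Shachter, 1998).
3. The set $C$ separates $A$ from $B$ in the moral graph of $\mathrm{an}(A\cup B\cup C)$ (Lauritzen et al., 1990). In this graph, two nodes are joined if they are adjacent or have a common child within that set.

An *independence model* on $V$ is a set of statements $A\perp B\mid C$ about disjoint subsets of $V$. It always includes the trivial statements, in which $A$ or $B$ is empty. A DAG with observed nodes $O$, selection nodes $W$ and further hidden nodes induces the model on $O$ whose statements are those with $A\perp B\mid C\cup W$ in the DAG.

## 3 Rules of d-separation

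**Definition 1 (Rules).** *Terms* are built from set variables and node variables by union, intersection, complement, $\mathrm{an}$ and $\mathrm{de}$. *Atoms* have the form $S=\varnothing$ or $S\perp T\mid U$ for terms $S,T,U$. The second kind is false unless the three sets are disjoint. A *rule* is a Boolean combination of atoms. It is *valid* if it holds in every DAG under every assignment of its variables. It is *pure* if it uses neither $\mathrm{an}$ nor $\mathrm{de}$.

Pure rules make sense in any independence model. They include the Horn and disjunctive axioms of Pearl (1988) and S. Li (2008). Hidden and selection nodes can be handled by adding set variables for $O$ and $W$.

The following two valid rules go back to Spirtes et al. (1999) and Claassen and Heskes (2011). They are the basis of DNA learning in Chen et al. (2021, Lemma 2).

**Lemma 1 (Ancestral and non-ancestral relations).** *Let $a,b,z$ be distinct nodes outside $W$.*

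- *If $a\not\perp b\mid W$ and $a\perp b\mid W\cup z$, then $z\in\mathrm{an}(\{a,b\}\cup W)$.*
- *If $a\perp b\mid W$ and $a\not\perp b\mid W\cup z$, then $z\notin\mathrm{an}(\{a,b\}\cup W)$.*

### 3.1 Horn rules from comparisons

A *Horn rule on sets* has the form
$$
A_1\perp B_1\mid C_1,\ \dots,\ A_m\perp B_m\mid C_m\quad\Longrightarrow\quad A_0\perp B_0\mid C_0 .
$$
Its variables are set variables that are assumed pairwise disjoint, and we call them *letters*. For each $i$, the symbols $A_i,B_i,C_i$ are disjoint sets of letters and stand for the corresponding unions.

Lemma 1 holds because a node whose conditioning status changes a separation must lie on a connecting walk. We compare each premise with the conclusion in the same way. The symmetric difference $C_i\triangle C_0$ takes the place of $z$.

**Definition 2 (Refuting word).** A finite sequence of letters is a *refuting word* if it starts in $A_0$, ends in $B_0$, and has the following property for every $i\ge1$. Strictly between any occurrence of a letter of $A_i$ and any occurrence of a letter of $B_i$, in either order, there is a letter of $C_i\triangle C_0$.

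**Theorem 1 (Completeness of comparison).** *A Horn rule on sets is valid if and only if it has no refuting word. An invalid one has a counterexample whose skeleton is a path. If $C_0=\varnothing$, this can be a directed path from $A_0$ to $B_0$.*

For example, $X\perp Y\mid U$, $X\perp Y\mid W$ and $U\perp W\mid X\cup Y$ together imply $X\perp Y$. In a refuting word, a shortest stretch between an $X$ and a $Y$ would contain both $U$ and $W$, with no $X$ or $Y$ between them.

### 3.2 Separation from non-ancestral relations

Theorem 1 does not cover node variables, because a node cannot be duplicated and acyclicity then matters. For general rules we restate the moralization criterion as a condition on single edges.

**Lemma 2 (Certificates of separation).** *In a DAG, disjoint sets satisfy $A\perp B\mid C$ if and only if there is a coloring $\chi:V\to\{\mathsf L,\mathsf R,\mathsf N\}$ such that:*

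- *(a) $\chi=\mathsf L$ on $A$, $\chi=\mathsf R$ on $B$, and $\chi\ne\mathsf N$ on $C$;*
- *(b) if $u\to v$ and $\chi(v)\neq\mathsf N$, then $\chi(u)\ne\mathsf N$, and $\chi(u)=\chi(v)$ unless $u\in C$.*

The color $\mathsf N$ marks nodes as non-ancestral to the statement. The node $z$ in the second part of Lemma 1 has this color in every certificate. Otherwise the same coloring would certify separation given $W\cup z$.

## 4 Deciding rules

### 4.1 Types and layering

We first reduce the search for a counterexample to a list of constraints.

1. Working from the inside out, replace each term $\mathrm{an}(S)$ or $\mathrm{de}(T)$ by a new set variable, and record its definition.
2. Replace each atom $S\perp T\mid U$ by the assertion that $S,T,U$ are disjoint and $S\setminus(T\cup U)\perp T\setminus U\mid U$. The arguments of separation atoms are now disjoint under every assignment.
3. Choose truth values for the atoms that make the rule false.

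Each choice gives a *system*, whose terms use only Boolean operations. It consists of

- constraints $S=\varnothing$ and $S\ne\varnothing$, among which we include $V\neq\varnothing$;
- separations $A_i\perp B_i\mid C_i$ and connections $A\not\perp B\mid C$;
- definitions $Y_j=\mathrm{an}(S_j)$ and $Z_j=\mathrm{de}(T_j)$.

The rule is invalid exactly when one of its systems is satisfied in some DAG. Fix a system, and let $s$ be its number of node variables.

**Definition 3 (Types).** A *type* $\tau$ consists of a membership bit for each variable, a color $\chi_i(\tau)$ for each separation, and a level $\ell(\tau)\in\{0,\dots,s\}$. The bits determine which terms contain $\tau$. We require that

- $\tau$ lies in no term declared empty;
- each $\chi_i(\tau)$ satisfies condition (a) of Lemma 2;
- $\tau\in S_j$ implies $\tau\in Y_j$, and $\tau\in T_j$ implies $\tau\in Z_j$.

A type is *named* if it lies in a node variable. There is an *arrow* $\tau\to\tau'$, possibly with $\tau=\tau'$, if

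- each $\chi_i$ satisfies condition (b) of Lemma 2 for this pair;
- $\tau'\in Y_j$ implies $\tau\in Y_j$, and $\tau\in Z_j$ implies $\tau'\in Z_j$;
- $\ell(\tau)\le\ell(\tau')$, with strict inequality if $\tau'$ is named.

The level will count the named ancestors of a node. We define the *layer* of a type as
$$
h(\tau)=\ell(\tau)+|\{j:\tau\notin Y_j\}|+|\{j:\tau\in Z_j\}| .
$$
None of the three summands decreases along an arrow. We call an arrow *steep* if $h$ increases, and *flat* otherwise. A flat arrow preserves membership in every $Y_j$ and $Z_j$, and it never points to a named type.

**Definition 4 (Supported sets).** Let $Q$ be a set of types and let $\tau\in Q$.

- $\tau$ is an *exit* of $Q$ if, whenever $\tau\in Y_j\setminus S_j$, it has a steep arrow to a type of $Q$ in $Y_j$.
- $\tau$ is an *entry* of $Q$ if, whenever $\tau\in Z_j\setminus T_j$, it has a steep arrow from a type of $Q$ in $Z_j$.

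A *thread* is a directed walk of flat arrows within $Q$ from an entry to an exit, possibly of length zero. The set $Q$ is *supported* if each of its types lies on a thread.

**Theorem 2 (Satisfiability via layering).** *A system is satisfied in some DAG if and only if there is a supported set $Q$ such that:*

- *(Q1) each node variable contains exactly one type of $Q$;*
- *(Q2) each term declared nonempty contains a type of $Q$;*
- *(Q3) for each connection $A\not\perp B\mid C$, some walk within $Q$ from $A$ to $B$ is open given $C$.*

The criterion has no acyclicity condition. Steep edges cannot lie on a directed cycle, and within a layer we may duplicate nodes.

### 4.2 The algorithm and its complexity

A *naming* is a set $P$ of named types such that each node variable contains exactly one of them. The deletion step below follows the type elimination method of modal logic (Pratt, 1979).

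> **Algorithm 1: Deciding validity**
>
> **Input:** a rule. **Output:** "valid" or "invalid".
>
> 1. For each system of the rule and each naming $P$:
>    - Let $Q$ consist of $P$ and all unnamed types.
>    - While some type of $Q$ lies on no thread of $Q$, delete it.
>    - If $Q$ satisfies (Q1)–(Q3), return "invalid".
> 2. Return "valid".

**Theorem 3 (Correctness of Algorithm 1).** *Algorithm 1 decides the validity of a rule of length $N$ in time $2^{O(N^2)}$. An invalid rule has a counterexample with $2^{O(N)}$ nodes.*

The next result gives the exact complexity, and shows that one further layer of quantifiers destroys decidability.

**Theorem 4 (Complexity of validity).**

- *(i) Validity is PSPACE-complete for rules without $\mathrm{de}$, and for pure rules. Hardness holds for Horn rules on sets with $C_0=\varnothing$ and $|A_i|=|B_i|=1$, $|C_i|\le2$ for all $i$.*
- *(ii) Validity is EXPTIME-complete for arbitrary rules.*
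- *(iii) Validity is undecidable if premises may quantify universally over nodes.*

The exponential bound on counterexamples cannot be avoided either, so testing a rule on small graphs can be misleading.

**Theorem 5 (Large counterexamples).** *For every $n\geq 1$ there is an invalid Horn rule on sets with $n+2$ letters and $n$ premises, each conditioning on one letter, whose smallest counterexample has $2^n+1$ nodes.*

## 5 Applications

### 5.1 Ordering constraints and finite axiomatization

Let $a,b,z_1,\dots,z_n$ be distinct nodes outside $W$, and put $Z=\{z_1,\dots,z_n\}$. Consider the pure rule
$$
a\perp b\mid W\ \text{ and }\ a\perp b\mid W\cup Z\ \Longrightarrow\ \bigvee_{z\in Z}\Big(a\perp b\mid W\cup z\ \text{ or }\ a\perp b\mid W\cup (Z\setminus z)\Big). \tag{$R_n$}
$$
If it failed, Lemma 1 would prevent every node of $Z$ from coming last among them in a topological ordering. This contradiction disappears once two nodes of $Z$ are treated as a single variable, because one of them can come first and the other last.

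Let $J_n$ be the independence model on $\{a,b\}\cup Z$ whose only nontrivial statements, up to symmetry, are $a\perp b$ and $a\perp b\mid Z$. Models with very few statements are also used by Šimeček (2006) for a related purpose.

**Theorem 6 (No finite axiomatization).** *Let $n\ge3$.*

- *(a) The rule $R_n$ is valid and fails in $J_n$. No DAG with hidden and selection nodes induces $J_n$.*
- *(b) If $2^k<n$, then $J_n$ satisfies every valid pure rule with at most $k$ variables.*
- *(c) $J_n$ is the independence model of a regular Gaussian distribution.*

*Consequently, no finite set of valid pure rules implies all valid pure rules. Moreover, no finite set of pure rules characterizes the models of DAGs with hidden nodes, with or without selection, even among Gaussian independence models.*

### 5.2 DNA relations between groups

Given a list of test results, Theorem 4 finds in polynomial space every ancestral or non-ancestral relation between two of the tested variables that the list entails. The variables may be single nodes or groups of nodes. Groups are studied, for example, by Parviainen and Kaski (2017). When all group sizes are unknown, DNA relations have a simple description.

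**Corollary 1 (DNA for groups).** *Let $\Gamma$ be a satisfiable list of separations and connections among unions of letters, and let $X\neq Y$ be letters. Then $X\cap\mathrm{an}(Y)=\varnothing$ in every DAG satisfying $\Gamma$ if and only if the separations in $\Gamma$ imply $X\perp Y$. Deciding this is PSPACE-complete.*

Thus observed dependences, which yield DNA relations for single nodes by Lemma 1, add none for groups of unknown size.

## 6 Conclusion

The rules of d-separation and ancestry are decidable, and the pure rules form a PSPACE-complete theory with no finite basis. Our hardness proof uses premises that condition on two letters. We have not determined the complexity of Horn rules whose premises condition on one letter, although Theorem 5 shows that their counterexamples can already be exponentially large.

## 7 Appendix

### 7.1 Proofs

**Proof of Theorem 1.** In a counterexample, take a walk from $A_0$ to $B_0$ that is open given $C_0$. Record the letters of its nodes in order, skipping nodes that belong to no letter. Every subwalk between $A_i$ and $B_i$ is open given $C_0$. If it had no inner node in $C_i\triangle C_0$, it would also be open given $C_i$, contradicting premise $i$. So the recorded word is refuting.

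Conversely, let $w_1\cdots w_r$ be refuting. Create distinct nodes $v_1,\dots,v_r$ and put $v_t$ in the letter $w_t$. For $t<r$, add $v_t\to v_{t+1}$ if $w_t\notin C_0$. Otherwise add $v_t\leftarrow u_t\to v_{t+1}$, where $u_t$ is a new node in no letter.

An inner node $v_t$ is then a collider exactly when $w_t\in C_0$, and colliders have no children. The whole path is open given $C_0$, so the conclusion fails. The unique path between a node of $A_i$ and a node of $B_i$ has an inner node in $C_i\triangle C_0$. That node is either a non-collider in $C_i$ or a childless collider outside $C_i$, so premise $i$ holds. If $C_0=\varnothing$, the constructed path is directed. ∎

**Proof of Lemma 2.** Suppose $A\perp B\mid C$. Color the nodes outside $\mathrm{an}(A\cup B\cup C)$ with $\mathsf N$. Remove $C$ from the moral graph of this ancestral set. Color the components that meet $A$ with $\mathsf L$ and the others with $\mathsf R$. For $c\in C$, the parents of $c$ outside $C$ are pairwise joined in the moral graph, so they share a color. Give $c$ that color, or $\mathsf L$ if it has no such parent. Then (a) and (b) hold.

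Conversely, (a) and (b) imply that no node of $\mathrm{an}(A\cup B\cup C)$ has color $\mathsf N$. Consider two nodes outside $C$ that are joined in its moral graph. They are parent and child, or parents of a common child, and in both cases (b) gives them the same color. Hence no path avoiding $C$ joins $A$ to $B$ in the moral graph. ∎

**Proof of Theorem 2.** Suppose a DAG satisfies the system. Give each node $v$ its membership bits, its colors from Lemma 2, and as level the number of nodes in $\mathrm{an}(v)$ that are values of node variables. This assigns a type to each node and an arrow to each edge. In particular, acyclicity makes the level increase strictly along an edge into a named node.

Let $Q$ be the set of types that occur. Conditions (Q1)–(Q3) are immediate. For a node $v$, take a maximal directed path of flat edges through $v$. By acyclicity, its last node $w$ has no flat outgoing edge. If $w\in Y_j\setminus S_j$, then $w$ has a child in $Y_j=\mathrm{an}(S_j)$, and the edge to it is steep. So the type of $w$ is an exit. In the same way, the type of the first node is an entry. Hence $Q$ is supported.

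Conversely, let $Q$ be supported and satisfy (Q1)–(Q3). We build a graph of typed nodes in four steps.

1. Create one *base node* for each type in $Q$.
2. For each connection, add a copy of its walk from (Q3). Use the base node for each named type, and a new node for each occurrence of an unnamed type.
3. For each node $v$ created in steps 1 and 2, add a copy of a thread through its type. Use $v$ for one occurrence of that type. For the other occurrences, use base nodes for named types and new nodes for unnamed types.
4. Add $u\to v$ whenever there is a steep arrow from the type of $u$ to the type of $v$.

Every edge corresponds to an arrow. So $h$ is constant on any directed cycle, which therefore has only flat edges and no named node. But the flat edges between unnamed nodes form a forest. Indeed, among unnamed nodes step 2 creates disjoint paths, and step 3 adds paths of new nodes, each attached to at most one existing unnamed node. Hence the graph is a DAG.

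Assign nodes to variables according to their types. Node variables are singletons by (Q1). The constraints $S=\varnothing$ hold by Definition 3, and the constraints $S\ne\varnothing$ hold by (Q2). The separations hold by Lemma 2. The connections hold because the walks copied in step 2 are open.

It remains to check the definitions. Definition 3 gives $\mathrm{an}(S_j)\subseteq Y_j$. For the reverse inclusion, let $v\in Y_j$. Every node lies on a copied thread, so $v$ has a flat directed path to a node $w\in Y_j$ whose type is an exit. Either $w\in S_j$, or step 4 gives $w$ a child in $Y_j$ in a later layer. Downward induction on the layer shows that $v\in\mathrm{an}(S_j)$. The same argument with entries and upward induction gives $Z_j=\mathrm{de}(T_j)$. ∎

**Proof of Theorem 3.** Entries, exits and threads of a set remain so in any larger set. Hence unions of supported sets are supported. For a naming $P$, let $U_P$ consist of $P$ and all unnamed types, and let $Q_P$ be the largest supported subset of $U_P$. The deletion loop never removes a member of $Q_P$ and ends with a supported set, so it computes $Q_P$.

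Suppose $Q$ is as in Theorem 2, and let $P$ be its set of named types. Then $Q\subseteq Q_P\subseteq U_P$, so $Q_P$ also satisfies (Q1)–(Q3). Correctness now follows from Theorem 2.

There are $2^{O(N)}$ systems. Each has $K=2^{O(N)}$ types and at most $K^s$ namings, which gives the running time. The walks and threads in the proof of Theorem 2 can be taken to have length $O(K)$. For open walks, this holds because one can cut out the part between two inner occurrences of the same type that are entered in the same direction. The constructed DAG thus has $O(NK^2)$ nodes. ∎

**Proof of Theorem 4(i).** *Upper bound.* Systems, namings and types have polynomial size, so they can be enumerated in polynomial space. Without $\mathrm{de}$, the condition for being an entry is vacuous.

We claim that $\tau\in Q_P$ if and only if a flat directed walk within $U_P$ leads from $\tau$ to a type $\rho$ with the following property: whenever $\rho\in Y_j\setminus S_j$, it has a steep arrow to a type of $Q_P$ in $Y_j$. Necessity follows from the definition. For sufficiency, adding such a walk to $Q_P$ gives a supported set.

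Membership in $Q_P$ is therefore a reachability problem on $2^{O(N)}$ types, which asks about membership only in later layers. The algorithm of Savitch (1970) solves it in polynomial space, apart from these recursive calls. There are $O(N)$ layers, so the total space is polynomial.

Conditions (Q1) and (Q2) need only membership tests. Condition (Q3) is a further reachability problem, on pairs consisting of a type and the direction of the last step.

*Lower bound.* We use an intermediate problem. A *switching system* has $m$ bits, a start state, an end state, and a set of moves. Each move has a *target* bit and a *guard*, which prescribes values for some of the other bits. When its guard holds, the move may set its target to either value.

We associate a Horn rule with it. The letters are the moves and two more letters $\alpha,\omega$. These two have no target, and their guards are the start and end states, respectively. Let $A_i$ and $B_i$ consist of the letters whose guards require bit $i$ to be $0$ and $1$, respectively. Let $C_i$ consist of the moves with target $i$. The conclusion is $\alpha\perp\omega$.

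**Claim.** A run from the start state to the end state with $r$ moves gives a refuting word of length $r+2$. A refuting word of length $r+2$ gives such a run with at most $r$ moves.

For the first statement, list $\alpha$, the moves, and $\omega$. Between two letters that require different values of bit $i$, some move must have changed that bit.

For the second statement, fix $i$ and cut the word at the occurrences of letters of $C_i$. Each gap between consecutive letters lies in one of the resulting segments, and no segment has letters of both $A_i$ and $B_i$. At each gap, let bit $i$ be $1$ if the segment has a letter of $B_i$, and $0$ otherwise. Doing this for all $i$ assigns a state to every gap. The first gap has the start state and the last has the end state. The states on the two sides of an inner letter satisfy its guard and differ at most in its target. This proves the claim.

By Theorem 1, the rule is invalid exactly when the end state is reachable. We now reduce from the following PSPACE-complete problem of Hearn and Demaine (2005). A cubic graph has edge weights such that the three weights at each vertex are $(2,2,2)$ or $(1,1,2)$. An orientation is *legal* if every vertex has incoming weight at least $2$. Given two legal orientations, one asks whether they are linked by single edge reversals through legal orientations.

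Use one bit for each half-edge. An orientation is encoded by setting the half at the head of each edge to $1$ and the other half to $0$. For a half-edge $e$ at a vertex $u$, consider the minimal sets of other half-edges at $u$ with total weight at least $2$. There are at most two. For each, create a move with target $e$, whose guard requires these half-edges to be $1$ and the opposite half of $e$ to be $0$.

A legal reversal is simulated by two moves, which clear the old head and then set the new one.

Conversely, moves preserve two properties: no edge has both halves equal to $1$, and at each vertex the halves equal to $1$ have weight at least $2$. Along a run, orient each edge towards the half that was most recently $1$. These orientations are legal, and consecutive ones differ by at most one reversal.

Each bit is the target of at most two moves, so $|C_i|\le2$. Each premise can be split into one premise for each pair of letters from $A_i$ and $B_i$. Since PSPACE is closed under complement, validity is PSPACE-hard. ∎

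**Proof of Theorem 4(ii).** The upper bound is Theorem 3. For the lower bound, it is EXPTIME-complete to decide whether a formula $\varphi$ of basic modal logic is true at all worlds of some nonempty Kripke model, and finite models suffice (Hemaspaandra, 1996; Blackburn et al., 2001, Chapter 6).

Translate $\varphi$ into a term $\varphi^*$. Propositions become set variables and connectives become Boolean operations. With new set variables $W,F_1,F_2,F_3$, put
$$
\Diamond S=\mathrm{an}\big(F_1\cap\mathrm{de}(F_2\cap\mathrm{an}(F_3\cap\mathrm{de}(W\cap S)))\big).
$$
In any DAG, this operator preserves unions and depends only on $W\cap S$. On $W$, it is therefore the modal diamond of the relation in which $w$ sees $w'$ when $w\in\Diamond\{w'\}$.

Every finite relation on $W$ arises in this way. For each related pair, add a path $w\to f_1\leftarrow f_2\to f_3\leftarrow w'$ with new nodes $f_i\in F_i$. So the rule "$W\subseteq\varphi^*$ implies $W=\varnothing$" is invalid exactly when the required Kripke model exists. ∎

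**Proof of Theorem 4(iii).** By a theorem of Gurevich (Börger et al., 1997, Chapter 4), it is undecidable whether a sentence $\forall x\,\psi$ has a finite model, where $\psi$ is quantifier-free and uses equality and two unary functions $f_1,f_2$.

Take premises stating that $W,F_1,H_1,F_2,H_2$ are disjoint and $W\ne\varnothing$. For each pair $(S,T)$ among $(W,F_i)$, $(F_i,H_i)$ and $(H_i,W)$, add the premise that every $x\in S$ satisfies $x\not\perp T$ and is marginally connected to at most one node of $T$. These premises are universal. They make marginal connection define maps $W\to F_i\to H_i\to W$, and we interpret $f_i$ as the composite.

The sentence $\forall x\,\psi$ also becomes a universal premise: for all nodes, if they are the values of the subterms of $\psi$ and the corresponding intermediate nodes, then $\psi$ holds. Let the conclusion be $W=\varnothing$. A counterexample to this rule gives a finite model.

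Conversely, given a finite model on $W$, let $F_i$ and $H_i$ be copies of $W$. Link each $w$ to its copy in $F_i$, link that to its copy in $H_i$, and link that to $f_i(w)$. Give each linked pair a new common parent, and add no other edges. Two nodes of the five sets are then marginally connected exactly when they are linked, so this DAG is a counterexample. ∎

**Proof of Theorem 5.** We use the switching system of the classical Chinese rings puzzle. It has $n$ bits and one move for each bit. Move $1$ has an empty guard. For $i\geq 2$, move $i$ requires the first $i-1$ bits to be $0\cdots01$. The start state is $0\cdots0$ and the end state is $0\cdots01$.

Let $d_n$ be the least number of moves needed, so that $d_1=1$. To change bit $n$, the first $n-1$ bits must go from $0\cdots0$ to $0\cdots01$, and afterwards they must return. Their moves are reversible and do not depend on bit $n$. Hence $d_n=2d_{n-1}+1=2^n-1$.

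By the claim above and the construction in Theorem 1, the associated rule has a counterexample with $2^n+1$ nodes. In any counterexample, $\alpha$ and $\omega$ are joined by a path without colliders. This path gives a refuting word of length at most $|V|$, so the claim yields $|V|\ge d_n+2$. ∎

**Proof of Theorem 6.** (a) Suppose $R_n$ fails in a DAG. By the second part of Lemma 1, no $z\in Z$ is an ancestor of $\{a,b\}\cup W$. By the first part, each $z\in Z$ is an ancestor of $\{a,b\}\cup W\cup(Z\setminus z)$. So every node of $Z$ is an ancestor of another node of $Z$, contradicting acyclicity.

The model $J_n$ violates $R_n$ with $W=\varnothing$. A DAG inducing $J_n$ would violate $R_n$ with $W$ equal to its set of selection nodes.

(b) Fix an assignment of the $k$ variables in $J_n$. Since $n>2^k$, two nodes $p,q\in Z$ lie in exactly the same variables. Every term then contains both or neither of them. Put $Z'=Z\setminus\{p,q\}$, which is nonempty. Let $G$ be the DAG on $\{a,b\}\cup Z$ with the edges
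$$
a\to p,\qquad a\to q,\qquad p\to z,\quad b\to z,\quad z\to q\quad(z\in Z'),
$$
together with a complete DAG on $Z'$.

Call $\{p,q\}$ and the remaining singletons *blocks*. We show that $G$ and $J_n$ agree on all statements about disjoint unions of blocks. In $G$ we have $a\perp b$, since both are sources. We also have $a\perp b\mid Z$, since $a$ and $b$ are nonadjacent and have no common child.

Let $U$ be a union of blocks, and consider two blocks outside $U$. They are joined by an edge except in three cases.

- *The blocks $a$ and $z\in Z'$.* One of $a\to p\to z$ and $a\to q\leftarrow z$ is open given $U$.
- *The blocks $b$ and $\{p,q\}$.* For any $z\in Z'$, one of $b\to z\to q$ and $b\to z\leftarrow p$ is open given $U$.
- *The blocks $a$ and $b$.* Suppose $U\ne\varnothing$ and $U\neq Z$. If $p,q\notin U$, some $z\in Z'$ lies in $U$, and $a\to p\to z\leftarrow b$ is open. Otherwise some $z\in Z'$ lies outside $U$, and $a\to q\leftarrow z\leftarrow b$ is open.

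So $G$ has no other nontrivial separation among unions of blocks. Under the fixed assignment, every atom has the same truth value in $J_n$ as in $G$. A valid rule holds in $G$, and therefore holds in $J_n$ under this assignment.

(c) Let $t_z=1$ for all $z\in Z$ but one, and let $t_z=1-n$ for that one. Define $\Sigma$ with unit diagonal and off-diagonal entries
$$
\Sigma_{ab}=0,\qquad \Sigma_{az}=\varepsilon t_z,\qquad \Sigma_{bz}=\Sigma_{zz'}=\varepsilon .
$$
For small $\varepsilon>0$, this matrix is positive definite. For any pair other than $\{a,b\}$, every conditional covariance is $c\varepsilon+O(\varepsilon^2)$ with $c\ne0$, and hence is nonzero for small $\varepsilon$. The conditional covariance of $a$ and $b$ given $U\subseteq Z$ is
$$
-\Sigma_{aU}\Sigma_{UU}^{-1}\Sigma_{Ub}=-\frac{\varepsilon^2\sum_{z\in U}t_z}{1+(|U|-1)\varepsilon}.
$$
It vanishes exactly when $U=\varnothing$ or $U=Z$. So the Gaussian distribution with covariance $\Sigma$ has model $J_n$.

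For the consequences, any finite set of valid pure rules holds in $J_n$ for large $n$, so it does not imply $R_n$. Now suppose a finite set of pure rules characterized the stated models among Gaussian models. Every DAG has a faithful regular Gaussian distribution (see Meek, 1995), so these rules would be valid. They would then hold in the Gaussian model $J_n$ for large $n$, contradicting (a). ∎

**Proof of Corollary 1.** A directed path from $X$ to $Y$ is open given the empty set, so $X\perp Y$ excludes one.

Conversely, suppose the separations in $\Gamma$ do not imply $X\perp Y$. By Theorem 1, they hold in a DAG that is a directed path from $X$ to $Y$. Take its disjoint union with a DAG satisfying $\Gamma$, and assign to each letter the union of its two values. The separations hold in both parts and the connections hold in the second. So the union satisfies $\Gamma$, and in it $X\cap\mathrm{an}(Y)\ne\varnothing$.

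A list consisting only of separations is satisfied by a graph without edges. The complexity statement therefore follows from Theorem 4(i). ∎
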